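\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib,hyperref}
\usepackage[]{geometry}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Var}{{\rm Var}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\re}{{\rm Re}\,}

\title{Exponentially censored moments of all orders: sharp limit theory, efficient estimation and omnibus goodness-of-fit testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a law on the half-line is known through its Laplace transform, inference can be based on moments which are exponentially censored at a data-driven level. Barabesi, Di Noia, Marcheselli, Pisani and Pratelli proved that any fixed number of these moments is asymptotically normal. We prove a limit theorem for all orders at once. We find exactly the polynomial weights for which it holds under every law, and the exact uniform rate of the Gaussian approximation. From this result we derive a closed-form estimator and a goodness-of-fit test, with no assumption on densities. The estimator attains the local asymptotic minimax bound under a continuity condition. The test is omnibus, has power at the parametric rate and has the Anderson--Darling null limit, whatever the model. Both procedures apply to every Tweedie mixture with a given mixing law. For the Tweedie family, efficiency holds uniformly up to the positive stable boundary, where the tempering parameter is estimated at the optimal rate $n^{-1/\gamma}$ in place of $n^{-1/2}$.
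\end{abstract}

\section{Introduction}\label{SecIntro}

Positive stable laws, Tweedie laws and their mixtures are natural models for non-negative data with heavy tails or exact zeroes. Their Laplace transforms are elementary, whereas their densities are not. It is therefore of interest to know how much can be achieved by procedures which never evaluate a density.

\cite{BDMPP} work with the censored moments $\widehat m_{r,A}=n^{-1}\sum_iX_i^re^{-AX_i}$, where $A$ is the point at which the empirical Laplace transform equals $1/e$. Their main result (Proposition 1 of that paper) gives the strong consistency and the joint asymptotic normality of $(\widehat m_{1,A},\ldots,\widehat m_{k,A},A)$, for a fixed $k$ and a fixed law with $P(X=0)<1/e$. It yields simple estimators and goodness-of-fit (GOF) tests for the positive stable and Tweedie families. However, it provides no error bound, and keeping $k$ fixed has a price. The estimators are not efficient (see Remark \ref{RemStrict}), and each test checks a single relation between moments.

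It is well known that efficiency can be approached by adding moment conditions (\citealp{FM}, \citealp{CHA}), and attained with a regularized continuum of them (\citealp{CF00,CF14}, \citealp{CK}; see also \citealp{BK}). The closest result for the present models is due to \cite{MAS}, who proves the efficiency of maximum likelihood and of the continuum method for tempered stable laws. That theory concerns a fixed interior parameter and assumes a smooth density with finite Fisher information. It does not cover the points where the Tweedie family meets the positive stable one. As to testing, \cite{GJM} use the Laplace transform for compound laws, and \cite{LOF} use a density-based statistic with simulated critical values for a Tweedie null hypothesis. The classical distribution-free constructions of \cite{DKT} and \cite{KHM} need the distribution function and the score.

We first replace the proposition of \cite{BDMPP} by a sharp result on the whole sequence $A^r\widehat m_{r,A}/\{r!(r+1)^b\}$, $r\geq0$. This sequence is asymptotically Gaussian in $\ell^2$ under every law not concentrated at zero if and only if $b\geq1/4$. The error of the approximation is at most
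\[
K\mu^{-3}\,n^{-\min(b-1/4,\,1/2)},
\]
where $K$ depends only on $b$ and $\mu$ is the scale-free first censored moment. The exponent of $n$ is optimal for every $b$.

We then draw the statistical consequences. A matrix $\Sigma(\alpha)$, defined from the Laplace transform alone, plays the role of the inverse Fisher information. It is attained by an explicit estimator, also at boundary points and when it is singular. Where it is continuous, no estimator can do better. The same moments give a GOF test with a parameter-free null limit, which is consistent against every law outside the weak closure of the model. Ridge regularization and one-step updating are standard devices, and pointwise efficiency in regular models is not claimed as new. The additions to that theory are the removal of assumptions on densities, the matching lower bound and the uniformity up to the boundary.

Section \ref{SecPreli} sets the notation. Section \ref{SecGen} contains the limit theorem and the general procedures. Sections \ref{SecPS} and \ref{SecTW} deal with the positive stable and the Tweedie laws, and Section \ref{SecDis} discusses the scope of the results.

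\section{Preliminaries}\label{SecPreli}

Let $X$ be a non-negative random variable (r.v.) with Laplace transform $L_X(s)=E(e^{-sX})$ and with $p=P(X=0)<1$. Let $X_1,\ldots,X_n$ be independent copies of $X$, and let $\Pn$ denote the sample average. We write $L_n(s)=\Pn e^{-sX}$, $m_{r,a}=E(X^re^{-aX})$ and $\widehat m_{r,a}=\Pn X^re^{-aX}$. The letter $K$ stands for a finite constant which may change from line to line. Symmetric matrices are ordered as quadratic forms.

\begin{example}\label{ExaMix}
We parametrize the Tweedie law by $\alpha=(\gamma,\lambda,\tau)$, where $\tau=\theta^\gamma$ and $\theta$ is the usual tempering parameter. Its Laplace transform is $e^{-\psi_\alpha}$, with
\[
\psi_\alpha(s)=\sgn(\gamma)\lambda\{(\tau^{1/\gamma}+s)^\gamma-\tau\},
\]
and $\alpha$ ranges over
\[
\Theta_{\rm TW}=\big(\,]0,1[\,\times\,]0,\infty[\,\times[0,\infty[\,\big)\cup\big(\,]-\infty,0[\,\times\,]0,\infty[^{\,2}\big).
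\]
For $\tau=0$ it is the positive stable law, and for $\gamma<0$ it is a compound Poisson law. Multiplying $\lambda$ by a non-negative r.v.\ $M$, with $P(M>0)>0$ and Laplace transform $g$, gives the mixture
\begin{gather}\label{mix}
L_\alpha(s)=g(\psi_\alpha(s)).
\end{gather}
A gamma variable $M$ produces the positive Linnik law and its tempered version.
\end{example}

To handle all the censored moments together, let $\pi_r(z)=e^{-z}z^r/r!$ and, for $b\geq0$, let
\[
\phi(z)=\big((r+1)^{-b}\pi_r(z)\big)_{r\geq0},\qquad q(a)=E\{\phi(aX)\}=\Big(\frac{a^rm_{r,a}}{r!\,(r+1)^b}\Big)_{r\geq0}.
\]
The map $\phi$ is smooth from $[0,\infty[$ into $\ell^2$, and $\|\phi\|\leq1$. With $D=z\,d/dz$ we have
\begin{gather}\label{Dpi}
D\pi_r=(r-z)\pi_r=r\pi_r-(r+1)\pi_{r+1},\qquad D^2\pi_r=\{(r-z)^2-z\}\pi_r.
\end{gather}

\begin{lemma}\label{LemPhi}
Let $b\geq1/4$ and $\nu=\min(1,2b-1/2)$. There is $K$, depending only on $b$, such that $\|D\phi(z)\|\leq K$ and
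\[
\omega(z,t):=\sup_{|u|\leq t}\|D\phi(ze^u)-D\phi(z)\|\leq Kt^\nu,\qquad z\geq0,\ t>0.
\]
\end{lemma}

\begin{proof}
Let $N_z$ be a Poisson r.v.\ with mean $z$, and set $Q_1=N_z-z$ and $Q_2=Q_1^2-z$. We have $\max_r\pi_r(z)\leq K(1+z)^{-1/2}$ and $E(Q_j^4)\leq K(1+z)^{2j}$. For every positive integer $l$, the mean of $\{(N_z+1)\cdots(N_z+l)\}^{-1}$ is at most $z^{-l}$, so Jensen's inequality gives $E\{(N_z+1)^{-4b}\}\leq K(1+z)^{-4b}$. By \eqref{Dpi} and the Cauchy--Schwarz inequality, for $j=1,2$,
\[
\|D^j\phi(z)\|^2\leq\max_r\pi_r(z)\,E\{(N_z+1)^{-2b}Q_j^2\}\leq K(1+z)^{j-1/2-2b}.
\]
This bounds $D\phi$ and settles the case $t>1$. For $t\leq1$ it gives
\[
\omega(z,t)\leq K(1+z)^{1/4-b}\min(1,t\sqrt{1+z})\leq Kt^\nu(1+z)^{1/4-b+\nu/2}\leq Kt^\nu.\qedhere
\]
\end{proof}

\section{Parameter estimation and GOF testing}\label{SecGen}

We treat together the two censoring rules of \cite{BDMPP}. For $\iota\in\{0,1\}$, let
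\[
\chi(z)=e^{-z}-e^{-1}-\iota(1-e^{-1})\mathbf 1_{\{z=0\}}.
\]
The choice $\iota=0$ is allowed when $p<1/e$, and the choice $\iota=1$ for every $p<1$. In both cases $E\{\chi(aX)\}=0$ has a unique positive root $a_*$. Let $A$ be the positive root of $\Pn\chi(aX)=0$, with $A=1$ if there is no unique root. The statistic of interest is
\[
\widehat q=\Pn\phi(AX)=\Big(\frac{A^r\widehat m_{r,A}}{r!\,(r+1)^b}\Big)_{r\geq0}.
\]
Put $Z=a_*X$, $\mu=a_*m_{1,a_*}\in\,]0,1/e]$, $\dot q=E\{D\phi(Z)\}$ and
\[
W=\chi(Z)/\mu,\qquad V=\phi(Z)-q(a_*)+\dot q\,W.
\]
Let $(V_i,W_i)$ be the value of $(V,W)$ at $X_i$. Define $(\widehat V_i,\widehat W_i)$ by replacing $a_*$, $q(a_*)$, $\dot q$, $\mu$ with $A$, $\widehat q$, $\Pn(D\phi)(AX)$, $A\widehat m_{1,A}$. Finally, set
\[
Y_n=\sqrt n\,\big(\widehat q-q(a_*),\,\log(A/a_*)\big),\qquad R_n=Y_n-\frac1{\sqrt n}\sum_{i=1}^n(V_i,W_i).
\]
For $b\geq1/4$, let $\mathcal G$ be the centered Gaussian element of $\ell^2\times\mathbb R$ with the covariance operator of $(V,W)$, and let
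\[
\delta_n=\sup_f|Ef(Y_n)-Ef(\mathcal G)|.
\]
Here $f$ ranges over the functions which are bounded by one together with their first three Fr\'echet derivatives. The following Proposition is our main result.

\begin{proposition}\label{ProGen}
Let $b\geq1/4$.

{\rm(i)} For every law of $X$, $(\widehat q,A)$ converges almost surely to $(q(a_*),a_*)$, $R_n$ converges in probability to zero, and $Y_n$ converges in distribution to $\mathcal G$ in $\ell^2\times\mathbb R$. The sample covariance operator of the $(\widehat V_i,\widehat W_i)$ converges almost surely, in trace norm, to the covariance operator of $\mathcal G$.

{\rm(ii)} There is $K$, depending only on $b$, such that for every law and every $n$
\[
E\{\min(1,\|R_n\|)\}+\delta_n\leq K\mu^{-3}\,n^{-\min(b-1/4,\,1/2)}.
\]
\end{proposition}

\begin{proof}
Let $\Lambda=\log(A/a_*)$, $F(t)=E\{\chi(e^tZ)\}$ and $F_n(t)=\Pn\chi(e^tZ)$. Then $F(0)=0$ and $F'(0)=-\mu$. Since $|z(1-z)e^{-z}|\leq1$, both $|F''|$ and $|F_n''|$ are at most one. Hence $F(t)\leq-\mu t/2$ and $F(-t)\geq\mu t/2$ for $0<t\leq\mu$. On the event $\Omega_t=\{F_n(t)<0<F_n(-t)\}$ the root $A$ is unique and $|\Lambda|<t$. The range of $\chi$ has length at most one, so Hoeffding's inequality gives
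\[
P(\Omega_t^c)\leq2\exp(-n\mu^2t^2/2),\qquad0<t\leq\mu.
\]
Therefore $\Lambda\to0$ almost surely and, for $1\leq j\leq2$,
\begin{gather}\label{mom}
P(\Omega_\mu^c)\leq K\mu^{-2}n^{-1/2},\qquad E(|\Lambda|^j\mathbf 1_{\Omega_\mu})\leq K(\mu\sqrt n)^{-j}.
\end{gather}
Let $\overline W=F_n(0)/\mu$. On $\Omega_\mu$, Taylor's formula applied to $F_n(\Lambda)=0$ yields
\[
\mu|\Lambda-\overline W|\leq|F_n'(0)+\mu|\,|\Lambda|+\Lambda^2.
\]
Since $E\{(F_n'(0)+\mu)^2\}\leq1/n$, we obtain $E(|\Lambda-\overline W|\mathbf 1_{\Omega_\mu})\leq K\mu^{-3}/n$. Next,
\[
\widehat q=\Pn\phi(Z)+\Lambda\,\Pn D\phi(Z)+\varrho_n,\qquad\|\varrho_n\|\leq|\Lambda|\,\Pn\omega(Z,|\Lambda|),
\]
and thus
\[
R_n=\sqrt n\,(\Lambda-\overline W)(\dot q,1)+\sqrt n\,\Lambda\,(\Pn D\phi(Z)-\dot q,0)+\sqrt n\,(\varrho_n,0).
\]
By Lemma \ref{LemPhi}, $\|\dot q\|\leq K$ and $E\|\Pn D\phi(Z)-\dot q\|^2\leq K/n$. In view of \eqref{mom}, the norms of the first two terms have integrals over $\Omega_\mu$ not larger than $K\mu^{-3}n^{-1/2}$. For the third term the bound is $K\mu^{-1-\nu}n^{-\nu/2}$. As $\nu/2=\min(b-1/4,1/2)$, the inequality for $R_n$ in (ii) follows.

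Every admissible $f$ satisfies $|f(x)-f(y)|\leq2\min(1,\|x-y\|)$, so it remains to compare $n^{-1/2}\sum_i(V_i,W_i)$ with $\mathcal G$. Following Lindeberg, replace the summands one at a time by independent copies of $\mathcal G$ and expand $f$ to the second order. The total error is at most
\[
n^{-1/2}\{E\|(V,W)\|^3+E\|\mathcal G\|^3\}\leq K\mu^{-3}n^{-1/2},
\]
because $\|(V,W)\|\leq K/\mu$ and $E\|\mathcal G\|^4\leq3(E\|\mathcal G\|^2)^2$. This proves (ii).

As to (i), $\omega$ is bounded and $\omega(z,t)\downarrow0$ as $t\downarrow0$. The Law of Large Numbers and dominated convergence give $\Pn\omega(Z,|\Lambda|)\to0$ almost surely. Hence $R_n=o_P(1)$ also for $b=1/4$, and the Central Limit Theorem in Hilbert spaces gives the limit of $Y_n$. The same fact shows that $\widehat q\to q(a_*)$ and $\Pn(D\phi)(AX)\to\dot q$ almost surely. Since $\phi(ze^t)$ and $\chi(ze^t)$ are Lipschitz in $t$, uniformly in $z$, we get $\max_{i\leq n}\|(\widehat V_i,\widehat W_i)-(V_i,W_i)\|\to0$ almost surely. The last claim then follows from the Law of Large Numbers in the separable Banach space of trace-class operators.
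\end{proof}

\begin{remark}
Take $\iota=0$, retain finitely many coordinates and apply the Delta Method to $\widehat m_{r,A}=r!(r+1)^bA^{-r}\widehat q_r$. By \eqref{Dpi}, the resulting influence function is $e^{-a_*X}(X^r-m_{r+1,a_*}/m_{1,a_*})$, up to centering. Thus part (i) contains Proposition 1 of \cite{BDMPP}.
\end{remark}

Neither the threshold $1/4$ nor the rate can be improved.

\begin{proposition}\label{ProSharp}
{\rm(i)} There is a law of $X$ such that $\|Y_n\|\to\infty$ in probability for every $b\in[0,1/4[$.

{\rm(ii)} For every $b\geq1/4$ there is $c>0$ such that, for all large $n$, some law with $\mu\geq1/10$ satisfies $\delta_n\geq c\,n^{-\min(b-1/4,\,1/2)}$.
\end{proposition}

\begin{proof}
(i) Let $P(X=4^j)=6/(\pi j)^2$ for $j\geq1$, and put $z_j=a_*4^j$. Take $j$ large and $z_j+\sqrt{z_j}\leq r\leq z_j+2\sqrt{z_j}$. By \eqref{Dpi} and Stirling's formula, $D\pi_r(z_j)\geq1/K$. Moreover, $D\pi_r(z)\geq0$ for $z\leq z_j$, while $|D\pi_r(z)|\leq zP(N_z\leq z/2)\leq ze^{-z/8}$ for $z\geq4z_j$. Hence $E\{D\pi_r(Z)\}\geq1/(Kj^2)$. These values of $r$ contribute at least $z_j^{1/2-2b}/(Kj^4)$ to $\|\dot q\|^2$, so that $\dot q\notin\ell^2$.

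Let $(\mathcal G_0,\mathcal W)$ be centered Gaussian in $\ell^2\times\mathbb R$ with the covariance of $(\phi(Z),W)$. Changing $b$ only rescales the coordinates. By Proposition \ref{ProGen}, the finite-dimensional laws of $Y_n$ therefore converge to those of $(\mathcal G_0+\dot q\,\mathcal W,\mathcal W)$. This sequence has infinite norm almost surely, since $\Var(W)>0$, and the claim follows.

(ii) Let $X$ take the values $x_n$ and $n$ with equal probabilities, where $e^{-x_n}+e^{-n}=2/e$. Then $a_*=1$, $x_n=1-\log2+O(e^{-n})$ and $\mu\to(1-\log2)/e>1/10$. Let $\overline B$ be the sample frequency of $x_n$. Outside an event of exponentially small probability, $|\overline B-1/2|\leq1/20$ and
\[
\Lambda=H(\overline B)+O(e^{-n/K}),\qquad H(y)=\log\frac{1+\log y}{1-\log2}.
\]
Note that $H(1/2)=0$, $H'>0$ and $H''<0$. In particular, $\sqrt n\Lambda$ converges in distribution to a r.v.\ $\mathcal W$ with law ${\rm N}(0,\sigma^2)$, where $\sigma>0$. We use functions $f=\sin\langle u,\cdot\rangle$ with $\|u\|\leq1$, for which $Ef(\mathcal G)=0$.

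If $b\leq3/4$, take $u_r=\epsilon n^{-1/4-b}(r+1)^b$ for $n<r\leq n+\sqrt n$, and let the other coordinates vanish. Then $\|u\|\leq1$ for small $\epsilon>0$. The r.v.\ $n^{b-1/4}\langle u,Y_n\rangle$ is bounded by $\epsilon$. By the normal approximation of the Poisson law, it converges in distribution to
\[
\tfrac\epsilon2\{\Phi(1-\mathcal W)-\Phi(-\mathcal W)-\Phi(1)+\Phi(0)\},
\]
where $\Phi$ is the standard normal distribution function. The mean of this limit is $\frac\epsilon2\{\Phi((1+\sigma^2)^{-1/2})-\Phi(1)\}<0$. Since $|\sin x-x|\leq|x|^3$, a sufficiently small $\epsilon$ gives $|Ef(Y_n)|\geq c\,n^{1/4-b}$.

If $b>3/4$, take $\langle u,Y_n\rangle=\epsilon\sqrt n\Lambda$. The r.v.\ $\zeta=\sqrt n(\overline B-1/2)$ is symmetric, has variance $1/4$ and has moments bounded in $n$. Taylor's formula gives
\[
Ef(Y_n)=\frac{\epsilon H''(1/2)}{2\sqrt n}\,E[\zeta^2\cos\{\epsilon H'(1/2)\zeta\}]+O(n^{-1}),
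\]
and the last expectation exceeds $1/8$ for small $\epsilon$.
\end{proof}

\medskip
We now turn to a model $\{P_\alpha:\alpha\in\Theta\}$, with $\Theta\subset\mathbb R^d$ and Laplace transforms $L_\alpha$. The symbol $\nabla$ denotes the gradient in $\alpha$, taken one-sidedly at boundary points. We assume the following conditions, for some $m\geq0$.

\begin{itemize}
\item[(A)] Each point has a compact convex neighbourhood $\mathcal N$ in $\Theta$, with non-empty interior in $\mathbb R^d$, on which $\nabla L_\alpha(s)$ exists for $\re s>0$. For some $\beta\in\,]0,1]$ depending on $\mathcal N$, and on each bounded set of such $s$,
\[
|\nabla L_\alpha(s)|\leq\frac K{(\re s)^m},\qquad|\nabla L_\alpha(s)-\nabla L_{\alpha'}(s)|\leq\frac{K|\alpha-\alpha'|^\beta}{(\re s)^m},\qquad\alpha,\alpha'\in\mathcal N.
\]
\item[(B)] For each $\alpha$, the components of $\nabla L_\alpha$ are linearly independent functions. The probability $P_\alpha(X=0)$ is continuous in $\alpha$ and smaller than one.
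\item[(C)] A preliminary estimator $\widetilde\alpha$ with values in $\Theta$ satisfies $\widetilde\alpha-\alpha_n=O_P(n^{-1/2})$ under $P_{\alpha_n}$, whenever $\alpha_n$ converges in $\Theta$.
\end{itemize}

From now on $\iota=1$ and $b=m+2$. Let $q(\alpha,a)$ and $C(\alpha,a)$ be the mean and the covariance operator of $\phi(aX)$ under $P_\alpha$, and let $G(\alpha,a)$ be the Jacobian of $q$ with respect to $\alpha$. All three are explicit, because
\begin{gather}
w_r(\alpha,a):=E_\alpha\{\pi_r(aX)\}=\frac{(-a)^r}{r!}L_\alpha^{(r)}(a),\nonumber\\
E_\alpha\{\pi_r(aX)\pi_l(aX)\}=\binom{r+l}r2^{-r-l}\,w_{r+l}(\alpha,2a).\label{cov}
\end{gather}
The subscript $[k]$ denotes restriction to the coordinates $r=0,\ldots,k-1$.

\begin{lemma}\label{LemSmooth}
Under {\rm(A)}, for $\alpha\in\mathcal N$ and $a$ in a compact subinterval of $]0,\infty[$, we have $|\nabla w_r|\leq K(r+1)^m$. Moreover, $G$ and $C$ are $\beta$-H\"older functions of $(\alpha,a)$ in the Hilbert--Schmidt norm.
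\end{lemma}

\begin{proof}
We have $\sum_rw_rz^r=L_\alpha(a(1-z))$. Apply Cauchy's formula on the circle $|z|=1-1/(r+2)$, where $\re\{a(1-z)\}\geq a/(r+2)$ and $|z|^{-r}\leq e$, and differentiate under the integral. This bounds both $|\nabla w_r|$ and its H\"older constant in $\alpha$ by $K(r+1)^m$. By \eqref{Dpi}, $a\,\partial w_r/\partial a=rw_r-(r+1)w_{r+1}$. Hence $w_r$ and $\nabla w_r$ are $\beta$-H\"older in $(\alpha,a)$ with constant $K(r+1)^{m+1}$. The claim follows from \eqref{cov}, the inequality $r+l+1\leq(r+1)(l+1)$ and the choice $b=m+2$.
\end{proof}

Let $\mathcal E$ be the linear span of the functions $x^re^{-sx}$, with $r\in\{0,1,\ldots\}$ and $s>0$. By the Stone--Weierstrass Theorem, $\mathcal E$ is uniformly dense in the continuous functions on $[0,\infty[$ vanishing at infinity, and hence dense in each $L^2(P_\alpha)$. We define $\Sigma(\alpha)$ by
\begin{gather}\label{Sigma}
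c^\top\Sigma(\alpha)c=\inf\{\Var_\alpha\,h(X):\ h\in\mathcal E,\ \nabla E_\alpha h(X)=c\},\qquad c\in\mathbb R^d.
\end{gather}
This is in the spirit of the classical moment bounds for Fisher information (see \citealp{JAR} and \citealp{CF14}). For $\rho>0$, let
\[
\Sigma_{k,\rho}(\alpha,a)=\{G_{[k]}^\top(C_{[k]}+\rho I)^{-1}G_{[k]}\}^{-1}.
\]

\begin{lemma}\label{LemSigma}
Assume {\rm(A)} and {\rm(B)}.

{\rm(i)} For each $\alpha$ and $a>0$, $\Sigma_{k,\rho}(\alpha,a)$ exists for large $k$. As $k\uparrow\infty$ and $\rho\downarrow0$, it decreases to a matrix $\Sigma(\alpha)$ satisfying \eqref{Sigma}. In particular, $c^\top\Sigma(\cdot)c$ is upper semicontinuous.

{\rm(ii)} Suppose that a square-integrable vector $S$ satisfies $\nabla E_\alpha h=E_\alpha(hS)$ for all $h\in\mathcal E$. Then $c^\top\Sigma(\alpha)c$ is the infimum of $\Var_\alpha h$ over all $h\in L^2(P_\alpha)$ with $E_\alpha(hS)=c$. If $S$ is centered, then $\Sigma(\alpha)=\{E_\alpha(SS^\top)\}^{-1}$.
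\end{lemma}

\begin{proof}
The function $\nabla L_\alpha$ is holomorphic, as a locally bounded limit of difference quotients. The $\nabla w_r$ are its rescaled Taylor coefficients at $a$, so by (B) the matrix $G_{[k]}$ has rank $d$ for large $k$. Then
\[
c^\top\Sigma_{k,\rho}c=\min\{u^\top(C_{[k]}+\rho I)u:\ G_{[k]}^\top u=c\}.
\]
Thus $\Sigma_{k,\rho}$ decreases to a matrix $\Sigma^a$, given by \eqref{Sigma} with $h$ restricted to the span $\mathcal E_a$ of the functions $x^re^{-ax}$. The rank property also has this consequence: if $\nabla E_\alpha h_j\to c$, the constraint can be restored exactly by adding to $h_j$ elements of $\mathcal E_a$ which tend uniformly to zero.

For $0<s<2a$ we have $e^{-sx}=\sum_r(1-s/a)^r\pi_r(ax)$. This series and its derivatives in $s$ converge uniformly in $x$, and by Lemma \ref{LemSmooth} the map $\nabla E_\alpha$ may be applied to them term by term. Hence $\Sigma^a$ is unchanged if all the exponents $s<2a$ are allowed. It follows that $\Sigma^a\leq\Sigma^s$ for $s<2a$. By symmetry $\Sigma^a$ is locally constant in $a$, and therefore constant. Letting $a\to\infty$ gives \eqref{Sigma}. Upper semicontinuity holds since each $\Sigma_{k,\rho}$ is continuous on the relatively open set where it exists.

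The first claim in (ii) follows from the density of $\mathcal E$ and the same correction of the constraint. The components of $S$ are linearly independent by (B). If $S$ is centered, the infimum is attained at $h=c^\top\{E_\alpha(SS^\top)\}^{-1}S$.
\end{proof}

If the model is differentiable in quadratic mean at $\alpha$, its score satisfies the hypothesis of (ii), since the elements of $\mathcal E$ are bounded. In that case $\Sigma(\alpha)$ is the inverse of the Fisher information $\mathcal I(\alpha)$.

Choose any integers $k_n\to\infty$, and numbers $\rho_n\in\,]0,1]$ such that
\begin{gather}\label{rho}
\rho_n\to0,\qquad n^\beta\rho_n^4\to\infty
\end{gather}
for the exponents $\beta$ in (A). One can take $\rho_n=n^{-1/5}$ when $\beta=1$, and $\rho_n=\exp(-\sqrt{\log n})$ in every case. Let $\widehat G$ and $\widehat C$ be the values of $G$ and $C$ at $(\widetilde\alpha,A)$, and let $\widehat e=\widehat q-q(\widetilde\alpha,A)$. With $k=k_n$ and $\rho=\rho_n$, we propose the estimator
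\begin{gather}\label{est}
\widehat\alpha=\widetilde\alpha+\widehat\Sigma\,\widehat G_{[k]}^\top(\widehat C_{[k]}+\rho I)^{-1}\widehat e_{[k]},\qquad\widehat\Sigma=\Sigma_{k,\rho}(\widetilde\alpha,A).
\end{gather}
We set $\widehat\alpha=\widetilde\alpha$ if $\widehat\Sigma$ does not exist.

\begin{proposition}\label{ProEst}
Assume {\rm(A)--(C)}. If $\alpha_n\to\alpha\in\Theta$ and $\Sigma(\alpha_n)\to\Sigma(\alpha)$, then under $P_{\alpha_n}$ the vector $\sqrt n(\widehat\alpha-\alpha_n)$ converges in distribution to ${\rm N}_d(0,\Sigma(\alpha))$, and $\widehat\Sigma$ converges in probability to $\Sigma(\alpha)$. In particular, this holds at every fixed $\alpha\in\Theta$. If the model is differentiable in quadratic mean at $\alpha$, with score $S$, then under $P_\alpha$
\begin{gather}\label{lin}
\widehat\alpha-\alpha=\mathcal I(\alpha)^{-1}\,\Pn S+o_P(n^{-1/2}).
\end{gather}
\end{proposition}

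\begin{proof}
Let $a_n$ be the value of $a_*$ under $P_{\alpha_n}$, and let $G_n$ and $C_n$ be evaluated at $(\alpha_n,a_n)$. By (A) and (B), $a_n$ and the corresponding values of $\mu$ converge to their positive values under $P_\alpha$. Proposition \ref{ProGen}(ii) thus gives
\begin{gather}\label{tight}
Y_n=O_P(1),\qquad R_n=O_P(n^{-1/2}).
\end{gather}
Put $\xi_n=\sqrt n\{\Pn\phi(a_nX)-q(\alpha_n,a_n)\}$, so that $E\|\xi_n\|^2\leq1$. By Lemma \ref{LemPhi}, $q(\alpha_n,A)=q(\alpha_n,a_n)+\dot q\Lambda+O(\Lambda^2)$, with $\Lambda=\log(A/a_n)$. Together with \eqref{tight}, this shows that $\sqrt n\{\widehat q-q(\alpha_n,A)\}=\xi_n+O_P(n^{-1/2})$. By (C) and Lemma \ref{LemSmooth}, we then have
\begin{gather}
\sqrt n\{\widehat e+\widehat G(\widetilde\alpha-\alpha_n)\}=\xi_n+O_P(n^{-\beta/2})\quad\text{in }\ell^2,\label{res}\\
\|\widehat G-G_n\|+\|\widehat C-C_n\|=O_P(n^{-\beta/2}).\label{pert}
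\end{gather}
These relations do not use the convergence of $\Sigma(\alpha_n)$.

In the rest of the proof we omit the subscript $[k_n]$. Let $\Sigma_n=\Sigma_{k_n,\rho}(\alpha_n,a_n)$, $B=C_n+\rho I$ and $\widehat B=\widehat C+\rho I$, and put
\[
U=B^{-1}G_n\Sigma_n,\qquad\widehat U=\widehat B^{-1}\widehat G\widehat\Sigma.
\]
Then $U^\top G_n=\widehat U^\top\widehat G=I$, $U^\top BU=\Sigma_n$ and $\widehat U^\top\widehat B\widehat U=\widehat\Sigma$. For a fixed large $k_0$, a fixed $\rho_0>0$ and large $n$,
\[
\Sigma(\alpha_n)\leq U^\top C_nU\leq\Sigma_n\leq\Sigma_{k_0,\rho_0}(\alpha_n,a_n).
\]
Letting $n\to\infty$, and then $k_0\to\infty$ and $\rho_0\to0$, we see that $U^\top C_nU$ and $\Sigma_n$ converge to $\Sigma(\alpha)$. Likewise, with probability tending to one, $\widehat\Sigma$ exists and is bounded by $\Sigma_{k_0,\rho_0}(\widetilde\alpha,A)=O_P(1)$. Hence $\|U\|$ and $\|\widehat U\|$ are $O_P(\rho^{-1/2})$.

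The difference $\Delta=\widehat U-U$ satisfies the identity
\[
\Delta^\top B\Delta=\Delta^\top(B-\widehat B)\widehat U+U^\top(G_n-\widehat G)\widehat\Sigma-\widehat U^\top(G_n-\widehat G)\Sigma_n.
\]
By \eqref{pert}, the right-hand side is $O_P(n^{-\beta/2}\rho^{-1})$. Since $B\geq\rho I$, \eqref{rho} gives $\|\Delta\|=o_P(1)$. It also follows that $\widehat\Sigma=\widehat U^\top B\widehat U+o_P(1)=\Sigma_n+o_P(1)$. From \eqref{res},
\[
\sqrt n(\widehat\alpha-\alpha_n)=\widehat U^\top\xi_n+O_P(n^{-\beta/2}\rho^{-1/2})=U^\top\xi_n+o_P(1).
\]
The vector $U^\top\xi_n$ has covariance $U^\top C_nU$. It is a sum of independent centered terms bounded by $K(n\rho)^{-1/2}$, which tends to zero. The Lindeberg--Feller Theorem gives the limit law.

Finally, take $\alpha_n=\alpha$ and $h_n=U^\top\{\phi(a_*X)-q(\alpha,a_*)\}$. Under differentiability in quadratic mean, $E(h_nS^\top)=U^\top G_n=I$. The covariance of $h_n-\mathcal I^{-1}S$ is therefore $U^\top C_nU-\mathcal I^{-1}$, which tends to zero. This proves \eqref{lin}.
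\end{proof}

Although \eqref{Sigma} involves only censored moments, it bounds the risk of every estimator. The proof adapts the van Trees inequality (see \citealp{GL}) so that no density is needed.

\begin{proposition}\label{ProLow}
Assume {\rm(A)--(C)}, and let $\Sigma$ be continuous near an interior point $\alpha$ of $\Theta$. For every $c\in\mathbb R^d$ and every sequence of real statistics $H_n$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\alpha'-\alpha|\leq R/\sqrt n}E_{\alpha'}\big[\min\{n(H_n-c^\top\alpha')^2,R\}\big]\geq c^\top\Sigma(\alpha)c.
\]
Equality holds for $H_n=c^\top\widehat\alpha$.
\end{proposition}

\begin{proof}
By Peano's Theorem there is a $C^1$ curve with $\alpha_0=\alpha$ and $d\alpha_t/dt=\Sigma(\alpha_t)c$. Write $E_t$ for $E_{\alpha_t}$ and $v_t=c^\top\Sigma(\alpha_t)c$, so that $d(c^\top\alpha_t)/dt=v_t$. For the inequality we may assume $v_0>0$. If $h\in\mathcal E$ and $y=\nabla E_{\alpha_t}h$, then \eqref{Sigma} gives
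\[
\Big(\frac d{dt}E_th\Big)^2=\{y^\top\Sigma(\alpha_t)c\}^2\leq v_t\,y^\top\Sigma(\alpha_t)y\leq v_t\Var_th.
\]
By the Riesz Theorem, for each $t$ there is a centered $S_t$ with $E_tS_t^2\leq v_t$ and $dE_th/dt=E_t(hS_t)$ for all $h\in\mathcal E$.

Let $H$ be a finite sum of products $h_1(X_1)\cdots h_n(X_n)$ with $h_i\in\mathcal E$. The product rule gives $dE_tH/dt=E_t\{H\sum_iS_t(X_i)\}$. Hence the bias $B(t)=E_tH-c^\top\alpha_t$ satisfies
\[
v_t\leq(nv_t\Var_tH)^{1/2}-B'(t).
\]
Fix $\kappa>0$, let $\epsilon=\kappa/\sqrt n$, and consider the density $\varpi(t)=\epsilon^{-1}\cos^2\{\pi t/(2\epsilon)\}$ on $[-\epsilon,\epsilon]$, for which $\int\varpi'^2/\varpi=\pi^2/\epsilon^2$. Multiply the last inequality by $\varpi$, integrate by parts and use the Cauchy--Schwarz inequality. With $\overline v=\int v_t\varpi(t)\,dt$, we obtain
\[
n\int E_t\{(H-c^\top\alpha_t)^2\}\,\varpi(t)\,dt\geq\frac{\overline v^{\,2}}{\overline v+\pi^2/\kappa^2}.
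\]
By the Stone--Weierstrass Theorem, these statistics $H$ are dense in the $L^2$ space of the mixture $\int P_{\alpha_t}^{\otimes n}\varpi(t)\,dt$. So the inequality holds for every bounded statistic.

Apply it to the projection $H$ of $H_n$ on the interval $\{c^\top\alpha_t:|t|\leq\epsilon\}$, whose length is at most $K\kappa/\sqrt n$. If $R$ is large compared with $\kappa$, then for $|t|\leq\epsilon$ we have $|\alpha_t-\alpha|\leq R/\sqrt n$ and $n(H-c^\top\alpha_t)^2\leq\min\{n(H_n-c^\top\alpha_t)^2,R\}$. Since $\overline v\to v_0$ and $\kappa$ is arbitrary, the lower bound follows. Equality for $c^\top\widehat\alpha$ follows from Proposition \ref{ProEst}, because the loss is bounded and continuous.
\end{proof}

\medskip
We finally consider the hypothesis that the law of $X$ belongs to the model. For $j\geq1$ and $k=d+j$, let
\[
J_j=n\min_{t\in\mathbb R^d}\Big\{(\widehat e-\widehat Gt)_{[k]}^\top(\widehat C_{[k]}+\rho_nI)^{-1}(\widehat e-\widehat Gt)_{[k]}+\rho_n|\widehat G_{[k]}t|^2\Big\}.
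\]
This is a linear least-squares problem. It is a regularized form of the statistic of \cite{HAN}, and the last term secures consistency however $\widetilde\alpha$ behaves under the alternative. Our GOF statistic is
\begin{gather}\label{test}
T_n=\sum_{j=1}^{k_n}\frac{2J_j}{j(j+1)(j+2)}.
\end{gather}
It combines two known ideas: differences of nested statistics of Hansen's type are asymptotically chi-squared (\citealp{EHS}), and independent components can be reweighted so as to reproduce a tabulated law (\citealp{DKT}). We need one more condition.

\begin{itemize}
\item[(D)] Each $P_\alpha$ has infinite support, and each matrix $G_{[d]}(\alpha,a)$ is non-singular.
\end{itemize}

\begin{proposition}\label{ProTest}
Assume {\rm(A)--(D)}, and let $\zeta_1,\zeta_2,\ldots$ be independent standard normal r.v.s.

{\rm(i)} If $\alpha_n\to\alpha\in\Theta$, then under $P_{\alpha_n}$ the statistic $T_n$ converges in distribution to $\sum_{j\geq1}\zeta_j^2/\{j(j+1)\}$.

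{\rm(ii)} If the law of $X$ is not a weak limit of laws of the model, then $T_n\to\infty$ almost surely.

{\rm(iii)} Let the observations have density $1+\eta/\sqrt n$ with respect to $P_\alpha$, where $\eta$ is bounded and centered. Suppose that $s\mapsto E_\alpha\{\eta(X)e^{-sX}\}$ is not a linear combination of the components of $\nabla L_\alpha$. Then the test which rejects for large $T_n$ has limiting power strictly greater than its asymptotic level.
\end{proposition}

\begin{proof}
(i) Let $C$ and $G$ be evaluated at $(\alpha,a_*)$. By Rolle's Theorem, a non-zero polynomial times $e^{-a_*x}$ takes each value finitely often. So every $C_{[k]}$ is non-singular, by (D). After padding with zeroes, the spaces $\{u\in\mathbb R^{d+j}:G_{[d+j]}^\top u=0\}$ are nested, and the $j$-th one has dimension $j$. Choose $u_1,u_2,\ldots$, orthonormal for $C$, such that the first $j$ span the $j$-th space. For $k=d+j$ and $x\in\mathbb R^k$,
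\[
\min_t\,(x-G_{[k]}t)^\top C_{[k]}^{-1}(x-G_{[k]}t)=\sum_{i\leq j}(u_i^\top x)^2.
\]
Fix $j$. Without the last term in $J_j$, the minimizer is $O_P(n^{-1/2})$, so that term changes $J_j$ by $O_P(\rho_n)$. By \eqref{res} and \eqref{pert},
\begin{gather}\label{Jfix}
J_j=\sum_{i\leq j}(u_i^\top\xi_n)^2+o_P(1).
\end{gather}
The r.v.s $u_i^\top\xi_n$ converge jointly to the $\zeta_i$, by the Lindeberg--Feller Theorem.

To control all $j$ at once, take $t=\alpha_n-\widetilde\alpha$ in $J_j$. With probability tending to one, $\|\widehat C-C_n\|\leq\rho_n/2$. On this event \eqref{res} yields
\begin{gather}\label{Jall}
J_j\leq2\,\xi_{n,[k]}^\top(C_{n,[k]}+\rho_nI/2)^{-1}\xi_{n,[k]}+O_P(n^{-\beta}\rho_n^{-1}+\rho_n),
\end{gather}
where the remainder does not depend on $j$. The first term has mean at most $2(d+j)$. By Markov's inequality, the contribution to \eqref{test} of the indices $j>j_0$ is negligible as $n\to\infty$ and then $j_0\to\infty$. The claim follows, since $\sum_{j\geq i}2/\{j(j+1)(j+2)\}=1/\{i(i+1)\}$.

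(ii) Let $a_*$ and $q(a_*)$ refer to the true law. We claim that there are $k>d$ and $\epsilon>0$ such that $|q(a_*)_{[k]}-q(\alpha,a)_{[k]}|\geq\epsilon$ for all $\alpha\in\Theta$ and $|a-a_*|\leq\epsilon$. Otherwise, there are sequences $\alpha_l$ and $a_l\to a_*$ with $w_r(\alpha_l,a_l)\to E\{\pi_r(a_*X)\}$ for every $r$. By Scheff\'e's Lemma, $L_{\alpha_l}(a_ls)=\sum_rw_r(\alpha_l,a_l)(1-s)^r$ converges to $L_X(a_*s)$ on $[0,1]$. Then $P_{\alpha_l}$ converges weakly to the law of $X$, which is excluded.

By Proposition \ref{ProGen}(i), almost surely $|\widehat e_{[k]}|\geq\epsilon/2$ for large $n$. Since $\widehat C_{[k]}+\rho_nI\leq2I$,
\[
J_{k-d}\geq n\min_y\big\{\tfrac12|\widehat e_{[k]}-y|^2+\rho_n|y|^2\big\}\geq\tfrac13n\rho_n|\widehat e_{[k]}|^2\to\infty.
\]

(iii) The alternatives are contiguous to $P_\alpha^{\otimes n}$, so \eqref{Jfix} and \eqref{Jall} remain valid with $\alpha_n=\alpha$. Now $\xi_n$ has mean $y=E_\alpha\{\eta(X)\phi(a_*X)\}$ and, for large $n$, covariance at most $2C$. Also $yy^\top\leq E_\alpha(\eta^2)\,C$. Hence the first term in \eqref{Jall} has mean at most $K(d+j)$. As in (i), $T_n$ converges in distribution to $\sum_j(\zeta_j+u_j^\top y)^2/\{j(j+1)\}$.

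If all the $u_j^\top y$ vanished, each $y_{[k]}$ would lie in the range of $G_{[k]}$. By (D) we would have $y=Gt$ for a single $t$, and by analyticity $E_\alpha\{\eta(X)e^{-sX}\}=t^\top\nabla L_\alpha(s)$, which is excluded. The conclusion follows by conditioning on all summands but one, since $P\{(\zeta_j+v)^2>x\}$ is strictly increasing in $|v|$ for $x>0$.
\end{proof}

The limit in (i) is the law of \cite{AD} for a simple hypothesis. Thus the rule $T_n>2.492$ has asymptotic level $0.05$, uniformly on compact subsets of $\Theta$, and needs no resampling.

\section{Inference for the positive stable distribution}\label{SecPS}

Here $\alpha=(\gamma,\lambda)\in\,]0,1[\,\times\,]0,\infty[$ and $L_\alpha(s)=\exp(-\lambda s^\gamma)$. As preliminary estimator we use that of \cite{BDMPP},
\[
\widetilde\gamma=eA\widehat m_{1,A},\qquad\widetilde\lambda=A^{-\widetilde\gamma}.
\]
Here and in the next section, a preliminary value which is undefined or outside $\Theta$ is replaced by a fixed point of $\Theta$.

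Densities will be used only to identify $\Sigma$. We call a model \emph{regular} if it has positive densities $f_\alpha$ with respect to some measure, which are continuously differentiable in $\alpha$, and if $f_\alpha+|\nabla f_\alpha|^2/f_\alpha$ has an integrable envelope locally in $\alpha$. The Fisher information is then continuous, by dominated convergence. Consequently the model is differentiable in quadratic mean (\citealp{VDV}, Lemma 7.6). Regularity passes from a joint law to its marginals. Indeed, the envelope dominates $|\nabla f_\alpha|$, which permits differentiation under the integral, and $|\int\nabla f_\alpha|^2/\int f_\alpha\leq\int|\nabla f_\alpha|^2/f_\alpha$.

\begin{proposition}\label{ProPS}
The positive stable model satisfies {\rm(A)--(D)} with $m=0$ and $\beta=1$, and it is regular. Hence Propositions \ref{ProEst}--\ref{ProTest} hold at every parameter value, and $\Sigma$ is the inverse of the Fisher information $\mathcal I_{\rm PS}(\gamma,\lambda)$.
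\end{proposition}

\begin{proof}
Condition (A) holds because $|L_\alpha|\leq1$ and the functions $s^\gamma(\log s)^j$, $j\leq2$, are bounded on bounded subsets of the half-plane, locally uniformly in $\gamma$. For $v\neq0$, the function $v^\top\nabla L_\alpha(s)=-L_\alpha(s)s^\gamma(\lambda v_1\log s+v_2)$ has no double zero on $]0,\infty[$. This gives (B) and (D). The preliminary estimator is a smooth function of $(\widehat q_1,A)$ which returns $\alpha$ at the population values. So (C) follows from \eqref{tight}, whose proof used only (A) and (B).

For regularity we use the representation of \cite{KAN}. The r.v.\ $X$ is distributed as $\lambda^{1/\gamma}\{\mathcal K_\gamma(U)/T\}^{(1-\gamma)/\gamma}$, where $U$ is uniform on $]0,\pi[$, $T$ is an independent standard exponential r.v., and
\[
\mathcal K_\gamma(u)=\Big[\frac{\sin^\gamma(\gamma u)\,\sin^{1-\gamma}\{(1-\gamma)u\}}{\sin u}\Big]^{1/(1-\gamma)}.
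\]
The density of $(U,\log X)$ is therefore
\[
f_\alpha(u,y)=\frac{\gamma\exp(z-e^z)}{\pi(1-\gamma)},\qquad z=\log\mathcal K_\gamma(u)+\frac{\log\lambda-\gamma y}{1-\gamma}.
\]
Let $l(u)=1+|\log\sin u|$. Locally in $\gamma$, both $\log\mathcal K_\gamma$ and its derivative in $\gamma$ are bounded in absolute value by $Kl$. Since $(1+e^z)^2\exp(z-e^z)\leq Ke^{-|z|}$, we obtain
\[
f_\alpha+|\nabla f_\alpha|^2/f_\alpha\leq K\{l(u)+|y|\}^2\min\{1,e^{Kl(u)-|y|/K}\}.
\]
The integral of the right-hand side over $y$ is at most $Kl(u)^3$, which is integrable on $]0,\pi[$.
\end{proof}

\section{Inference for the Tweedie distribution}\label{SecTW}

We first consider the whole class \eqref{mix}, with $g$ given. Writing $\psi$ for $\psi_\alpha$ and $\sigma=\theta+a$, differentiation shows that at any $a>0$
\begin{gather}\label{inv}
\frac1\sigma=\frac{\psi''}{\psi'}-\frac{\psi'''}{\psi''},\qquad\gamma=1+\sigma\frac{\psi''}{\psi'},\qquad\lambda=\frac{\psi'\sigma^{1-\gamma}}{|\gamma|},\qquad\tau=\sigma^\gamma-\frac{\sgn(\gamma)\psi}\lambda.
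\end{gather}
We define $\widetilde\alpha$ by evaluating \eqref{inv} at $a=A$, with $g^{-1}\circ L_n$ in place of $\psi$, and by taking the positive part of the last component. For the Tweedie law, the first three relations are equivalent to those of \cite{BDMPP}. The fourth one keeps the rate $n^{-1/2}$ for $\tau$ up to the boundary $\tau=0$.

\begin{proposition}\label{ProTW}
{\rm(i)} For every mixing law, the model \eqref{mix} satisfies {\rm(A)--(D)} on $\Theta_{\rm TW}$, with $m=4$. Hence Propositions \ref{ProEst} and \ref{ProTest} apply with $\rho_n=\exp(-\sqrt{\log n})$, whatever the mass at zero.

{\rm(ii)} For the Tweedie model, $\Sigma$ is continuous on $\Theta_{\rm TW}$. It equals $\mathcal I(\alpha)^{-1}$ for $\tau>0$, while
\[
\Sigma(\gamma,\lambda,0)=\begin{pmatrix}\mathcal I_{\rm PS}(\gamma,\lambda)^{-1}&0\\0&0\end{pmatrix}.
\]
Consequently, for every sequence $\alpha_n\to\alpha\in\Theta_{\rm TW}$, the vector $\sqrt n(\widehat\alpha-\alpha_n)$ converges in distribution to ${\rm N}_3(0,\Sigma(\alpha))$ under $P_{\alpha_n}$.
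\end{proposition}

\begin{proof}
(i) The map $(\gamma,\tau)\mapsto\theta=\tau^{1/\gamma}$ is smooth for $\tau>0$. On a small neighbourhood of a boundary point, where $\gamma\leq\gamma_1<1$, its gradient is H\"older with exponent $\beta=\min(1,1/\gamma_1-1)$. Since $|\theta+s|\geq\re s$, we have, locally in $\alpha$ and for bounded $s$,
\[
|\nabla\psi_\alpha(s)|\leq K/\re s,\qquad|\nabla\psi_\alpha(s)-\nabla\psi_{\alpha'}(s)|\leq K|\alpha-\alpha'|^\beta/(\re s)^2.
\]
Moreover $\re\psi_\alpha(s)\geq\psi_\alpha(\re s)\geq\re s/K$, because $e^{-\psi_\alpha}$ is a Laplace transform and $\psi_\alpha$ is concave. Finally, $|g^{(j)}(z)|\leq E(M^je^{-M\,\re z})\leq(\re z)^{-j}$ for $j=1,2$. These bounds give (A) for $\nabla L_\alpha=g'(\psi_\alpha)\nabla\psi_\alpha$, with $m=4$.

The mass at zero is $P(M=0)$ for $\gamma>0$ and $g(\lambda\tau)$ for $\gamma<0$, so it is continuous and smaller than one. The support is infinite, since the law has an absolutely continuous part. As $g'\neq0$ on $]0,\infty[$, the rest of (B) and (D) amounts to showing that $v^\top\nabla\psi_\alpha$ has no triple zero $a>0$ when $v\neq0$. If $\tau>0$ and $\sigma=\theta+s$, then
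\begin{gather}\label{var}
v^\top\nabla\psi_\alpha(s)=c_0+\sigma^\gamma(c_1\log\sigma+c_2+c_3/\sigma),\qquad(c_1,c_2,c_3)\neq0.
\end{gather}
The derivative of \eqref{var} is $\sigma^{\gamma-1}$ times a non-trivial combination of $\log\sigma$, $1$ and $1/\sigma$. By Rolle's Theorem it has at most two zeros, counted with multiplicity. But \eqref{var} vanishes at $s=0$, so a triple zero at $a$ would give its derivative three zeros. If $\tau=0$, then $v^\top\nabla\psi_\alpha(s)=s^\gamma(\lambda v_1\log s+v_2)-\lambda v_3$. A double zero of its derivative forces $v_1=v_2=0$, and then a zero of the function forces $v_3=0$.

Before the positive part is taken, $\widetilde\alpha$ is a function of $(\widehat q_0,\ldots,\widehat q_3,A)$ which is smooth near the population values and returns $\alpha$ there. The positive part does not increase the error. So (C) follows from \eqref{tight}.

(ii) For $\gamma>0$ the density is $e^{\lambda\tau-\theta x}$ times the positive stable density. When $\tau>0$, the function $(1+x^2)e^{\lambda\tau-\theta x}$ is bounded locally uniformly in $\alpha$, and regularity follows from Proposition \ref{ProPS}.

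For $\gamma<0$, $X$ is the sum of a Poisson number $N$ of gamma r.v.s. The pair $(N,X)$ has mass $e^{-\lambda\tau}$ at the origin and density
\[
e^{-\lambda\tau-\theta x}\,\frac{\lambda^jx^{j|\gamma|-1}}{j!\,\Gamma(j|\gamma|)},\qquad j\geq1,\ x>0.
\]
Locally in $\alpha$, this is at most $K^jx^{\epsilon-1}e^{-\epsilon x}/j!$ for some $\epsilon>0$. To see this, use $1/\Gamma\leq2$ for $x\leq1$, and $y^se^{-y}\leq\Gamma(s+1)$ with $y=\theta x/2$ and $s=j|\gamma|$ for $x>1$. The joint score is bounded by $Kj^2(1+x+|\log x|)$, so the model is again regular. Thus $\Sigma=\mathcal I^{-1}$ is continuous on $\{\tau>0\}$.

Let now $\tau=0$, and let $S^0$ be the positive stable score. Here $\partial L_\alpha/\partial\tau=\lambda L_\alpha$, so Lemma \ref{LemSigma}(ii) applies with the non-centered vector $S=(S^0,\lambda)$. The third constraint is $\lambda E_\alpha h=c_3$. It can be met by adding a constant to $h$, which changes neither the variance nor the other two constraints. This gives the stated matrix.

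It remains to prove continuity at such a point, and it suffices to consider $\alpha_n\to\alpha$ with $\tau_n>0$. By upper semicontinuity, $\Sigma(\alpha_n)$ is bounded and its third row and column tend to zero. For the same reason, every limit point of its upper $2\times2$ block is at most $\mathcal I_{\rm PS}^{-1}$. That block is at least the inverse of the upper block of $\mathcal I(\alpha_n)$, so we only need to show that the latter converges to $\mathcal I_{\rm PS}$. For $\tau>0$ the score of $(\gamma,\lambda)$ is $S^0+(\gamma^{-2}\theta X\log\tau,\ \tau)$. The added term tends to zero in mean square as $\tau\to0$, because
\[
E_\alpha\{(\theta X)^2\}=\gamma(1-\gamma)\lambda\tau+(\gamma\lambda\tau)^2.
\]
Finally $E_{\alpha_n}(S^0S^{0\top})\to\mathcal I_{\rm PS}$, by dominated convergence with the envelope of Proposition \ref{ProPS}.
\end{proof}

Thus, at the boundary, $(\gamma,\lambda)$ is estimated as precisely as if the law were known to be positive stable. By Proposition \ref{ProLow}, applied to the positive stable submodel, this is optimal.

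\begin{remark}\label{RemStrict}
The gain over \cite{BDMPP} is strict in every direction, for every non-degenerate positive stable law and for every Tweedie law in $\Theta_{\rm TW}$ with $\theta>0$. Their estimators are smooth Fisher-consistent functions of $A$ and of finitely many censored moments. Hence they have a bounded influence function $h$ with $E(hS^\top)=I$, and their asymptotic covariance exceeds $\mathcal I^{-1}$ by the covariance of $h-\mathcal I^{-1}S$. This excess is positive definite unless $v^\top S$ is bounded for some $v\neq0$. In that case $v^\top\nabla\psi_\alpha(s)=-E(v^\top Se^{-sX})/L_\alpha(s)$ would be bounded for $s>-\theta$, the identity being extended by analyticity. However, neither \eqref{var} nor $s^\gamma(\lambda v_1\log s+v_2)$ is bounded on that range.
\end{remark}

The zero entry of $\Sigma$ indicates that $\theta$ can be estimated at a faster rate near the boundary. Since $E(X)=\gamma\lambda\theta^{\gamma-1}$ for $\gamma>0$ and $\theta>0$, we set
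\[
\widehat\theta=(\widehat\gamma\widehat\lambda/\overline X)^{1/(1-\widehat\gamma)},
\]
where $\overline X$ is the sample mean, with $\widehat\theta=0$ if the expression is undefined. The mean equation is also used by \cite{KT}, and the role of $n\theta^\gamma$ for sums of tempered stable r.v.s is known from \cite{GS}. The next Proposition shows that $\widehat\theta$ has the optimal rate uniformly, even when $E(X)$ is infinite.

\begin{proposition}\label{ProTheta}
Consider the Tweedie model with $\gamma>0$, and let
\[
r_n(\gamma,\theta)=\max\{\theta^{1-\gamma/2}n^{-1/2},\ n^{-1/\gamma}\}.
\]
If $\alpha_n\to\alpha\in\Theta_{\rm TW}$, then $\widehat\theta-\theta_n=O_P(r_n(\gamma_n,\theta_n))$ under $P_{\alpha_n}$. Conversely, fix $n$, $\gamma$, $\lambda$ and $\theta\geq0$, and put $r=r_n(\gamma,\theta)$. Under at least one of the tempering parameters $\theta$ and $\theta+r$, any estimator has an error of at least $r/2$ with probability at least $e^{-2\lambda}/4$.
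\end{proposition}

\begin{proof}
Let $\theta^\circ=(\gamma_n\lambda_n/\overline X)^{1/(1-\gamma_n)}$. By Proposition \ref{ProTW},
\begin{gather}\label{plug}
\log(\widehat\theta/\theta^\circ)=(1+|\log\overline X|)\,O_P(n^{-1/2}).
\end{gather}
Passing to subsequences, we may assume that $n\tau_n$ either diverges or is bounded.

In the first case, $\overline X/E(X)$ has variance $(1-\gamma_n)/(\gamma_n\lambda_nn\tau_n)$. Hence $\log(\theta^\circ/\theta_n)=O_P((n\tau_n)^{-1/2})$. The right-hand side of \eqref{plug} has at most the same order, because $|\log\overline X|=O_P(1+|\log\tau_n|)=O_P(\tau_n^{-1/2})$. Thus $\widehat\theta-\theta_n=O_P(\theta_n^{1-\gamma_n/2}n^{-1/2})$.

In the second case, the Laplace transform shows that $n^{1-1/\gamma_n}\overline X$ has the Tweedie law with parameter $(\gamma_n,\lambda_n,n\tau_n)$. These parameters stay in a compact set of laws without mass at zero, so $\log(n^{1-1/\gamma_n}\overline X)=O_P(1)$. Hence $\theta^\circ=O_P(n^{-1/\gamma_n})$, and \eqref{plug} is $O_P(n^{-1/2}\log n)$. Since $\theta_n=O(n^{-1/\gamma_n})$, the upper bound follows.

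For the converse we use Le Cam's two-point argument. The Hellinger affinity of the two laws is $e^{-\lambda u}$, where
\[
u=(\theta+r/2)^\gamma-\tfrac12\{\theta^\gamma+(\theta+r)^\gamma\}\leq\min(r^\gamma,\ r^2\theta^{\gamma-2})\leq1/n.
\]
The densities $f_0$ and $f_1$ of the two samples therefore satisfy $\int\min(f_0,f_1)\geq\frac12(\int\sqrt{f_0f_1})^2\geq e^{-2\lambda}/2$. The two error probabilities add up to at least this amount.
\end{proof}

No efficiency is lost at a fixed $\theta>0$. There $X-E(X)$ is a multiple of the score of $\tau$, so \eqref{lin} shows that $\overline X$ differs from the mean of $P_{\widehat\alpha}$ by $o_P(n^{-1/2})$. Hence $\widehat\theta=\widehat\tau^{1/\widehat\gamma}+o_P(n^{-1/2})$.

\section{Discussion and concluding remarks}\label{SecDis}

The censored moments at a single data-driven point obey a limit theorem for all orders, with a sharp range of weights and a sharp uniform rate. They suffice for efficient estimation and for omnibus testing with standard critical values. The procedures use only the Laplace transform and its derivatives at $A$ and $2A$, together with the sample mean in the case of $\widehat\theta$.

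Some limits should be stated. The mixing law in \eqref{mix} is taken as known; unknown mixing parameters require a separate check of (A)--(D). The covariance $\Sigma$ is attained for every mixture, but its continuity, on which the minimax statement rests, has been verified only for the positive stable and Tweedie families. Uniformity refers to compact parameter sets, which may meet $\theta=0$ but exclude $\gamma=0$ and $\gamma=1$. Finally, the properties of \eqref{est} and \eqref{test} are asymptotic. No simulation study is reported, and the choice of $k_n$ and $\rho_n$ in moderate samples remains to be investigated.

\end{document}
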